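# Locating the Roots of Structural Linear Models with a Single non-Gaussian Shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing identification results for possibly non-fundamental SVARMA models require all $d$ structural shocks to be non-Gaussian. We ask how large the non-Gaussian dimension $r$ has to be when the lag orders are given, and answer with a necessary and sufficient condition. For almost every model, one non-Gaussian shock identifies the location of every root, and $d-1$ identify the whole model. A closed-form procedure locates the roots one at a time. Further non-Gaussian shocks improve the rate. Suppose that the model has a real root, that $1\le r<d$, and that the rotation is uniformly distributed. Under regularity conditions, the smallest attainable probability of misplacing a root in a sample of size $T$ is then of exact order $T^{-r/2}$. Our procedure attains this order without knowing $r$.

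## 1 Introduction

The impulse responses of a structural vector autoregressive moving-average (SVARMA) model depend on two features that second moments leave open. The impact matrix can be rotated, and any root of the autoregressive (AR) or moving-average (MA) polynomial can be replaced by its reciprocal (Lippi and Reichlin, 1994). Applied work usually places all roots outside the unit circle, although many economic models are non-fundamental (see Alessi et al., 2011).

Independent non-Gaussian shocks can settle both matters. For the rotation, one of the $d$ shocks may be Gaussian (Comon, 1994; Lanne et al., 2017). For the roots, the results of Chan and Ho (2004), Chan et al. (2006), Gouriéroux et al. (2020) and Velasco (2020) allow no Gaussian shock. Neither does the rank condition behind the fundamentalness test of Chen et al. (2017).

These requirements motivate inference on the non-Gaussian dimension $r$, the number of non-Gaussian shocks. Maxand (2020), Guay (2021) and Junare (2026) treat causal VAR models. Cabello (2022) allows any root location, using the rank of a matrix built from higher-order spectra of the reduced-form errors. He compares the estimated dimension with two thresholds: $d-1$ if fundamentalness is imposed, and $d$ if it is not.

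This leaves open what an intermediate value of $r$ says about the roots. The threshold $d$ is indeed necessary when the lag orders are unrestricted, since an all-pass filter can be applied to any Gaussian shock. That operation normally raises the orders, however, and a SVARMA model is estimated with given orders.

This article determines what each value of $r$ delivers. First, every root has a direction in the space of shocks, and the dynamics are identified if and only if no such direction is purely Gaussian (Proposition 3.1). The number of non-Gaussian shocks required is the largest geometric multiplicity of a root, which is generically one. Only finite variances are needed.

Second, simple roots can be located separately (Propositions 4.1 and 4.2). This takes two statistics per root. It avoids non-convex optimization and the comparison of up to $2^{d(p+q)}$ root configurations (see Funovits, 2020, on the feasibility of such comparisons).

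Third, the non-Gaussian dimension is the exponent of the optimal error probability (Proposition 4.3). We prove matching upper and lower bounds.

The closest result we know is due to Bauer et al. (2016). They show that a VAR(1) with a nonsingular coefficient matrix is time reversible only if all its errors are Gaussian, which separates the causal configuration from the purely non-causal one. We separate all configurations, including mixed and non-invertible ones. Our algebra uses the controllability test of Hautus (1969). It also uses the fact that tall polynomial matrices generically have no zeros, which underlies Tong et al. (1994) and Anderson and Deistler (2008). Here the tall matrix is the Gaussian block of a square system.

Section 2 presents the model. Section 3 treats identification, and Section 4 estimation and its optimal rate. Section 5 gives an example and the implications for existing empirical findings. Section 6 concludes.

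## 2 Model and Assumptions

Let $y_t$ be the $d$-dimensional stationary solution of
$$\Phi(L)y_t=\Theta(L)B\varepsilon_t. \tag{2.1}$$
Here $\Phi$ and $\Theta$ are real matrix polynomials of degrees at most $p$ and $q$, with $\Phi(0)=\Theta(0)=I_d$, and $B$ is nonsingular. The zeros of $\det\Phi$ and $\det\Theta$ are the AR and MA roots. They may lie anywhere off the unit circle. The polynomials are left coprime, that is, $[\Phi(z),\Theta(z)]$ has rank $d$ for all $z\in\mathbb C$. Thus $y_t=\Psi(L)\varepsilon_t$, where the transfer function $\Psi=\Phi^{-1}\Theta B$ is expanded on the unit circle.

**Assumption 2.1.**

(i) $\varepsilon_t$ is i.i.d. with mutually independent components;

(ii) $\mathbb E\varepsilon_t=0$ and $\mathbb E\varepsilon_t\varepsilon_t'=I_d$;

(iii) the first $r$ components are non-Gaussian and the other $d-r$ are Gaussian.

We write $v_N$ for the first $r$ coordinates of a vector $v$, and split $\Theta(z)B=[\Theta_N(z),\Theta_G(z)]$ after column $r$. A prime denotes transposition without conjugation, and a star the conjugate transpose. A real rational matrix $V$ is *all-pass* if $V(z)V(1/z)'=I$ and $V(0)$ is finite and nonsingular. It is then unitary on the unit circle, and finite and nonsingular at infinity.

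Two models of this form, of any orders, are *equivalent* if they generate the same law for $(y_t)$. We say that *the dynamics are identified* if every equivalent model with no more AR roots and no more MA roots has transfer function $\Psi Q$, for a constant orthogonal $Q$. Roots are counted with multiplicity. This excludes only the non-basic representations of Lippi and Reichlin (1994), as is usual in ARMA modelling.

The *directions* of a root $a$ form the subspace
$$\mathcal V_a=\begin{cases}\{v\in\mathbb C^d:\Theta(a)Bv=0\}&\text{for an MA root},\\ \{B'\Theta(a)'\ell:\ \ell\in\mathbb C^d,\ \ell'\Phi(a)=0\}&\text{for an AR root}.\end{cases}$$
An AR direction is the combination of shocks that drives the mode $a$. An MA direction is the combination that is blocked at $a$. By coprimeness, $\dim\mathcal V_a$ is the geometric multiplicity of the root, namely the nullity of $\Theta(a)$ or $\Phi(a)$. Replacing $B$ by $BQ$ turns $\mathcal V_a$ into $Q'\mathcal V_a$. The *exposure* of the root to the non-Gaussian shocks is
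$$\rho_a=\min\{\|v_N\|:v\in\mathcal V_a,\ \|v\|=1\}.$$
The root is *hidden* if $\rho_a=0$.

We use three standard facts (Kailath, 1980, Chapter 6).

- A polynomial matrix with full row (column) rank at every $z$ has a polynomial right (left) inverse.
- A real rational matrix is a left coprime fraction $R^{-1}S$ of real polynomials. The zeros of $\det R$ are its finite poles, and a simple pole counts as often as the rank of its residue.
- Any left fraction $R^{-1}S$ becomes coprime after cancelling a common left factor, whose determinant vanishes wherever $[R,S]$ loses rank.

## 3 Root Location and non-Gaussian Dimension

### 3.1 Equivalent models

Near the origin, let $\psi(x)=\log\mathbb Ee^{ix'\varepsilon_t}$ and $K(x)=\nabla^2\psi(x)+I_d$. The matrix $K(x)$ is diagonal and $K(0)=0$. Its $j$-th entry $K_j(x_j)$ vanishes on a neighbourhood of zero if and only if shock $j$ is Gaussian.

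The first lemma is a preliminary. It applies to filters the Hessian argument of independent component analysis (Theis, 2004).

**Lemma 3.1.** *If a model with transfer function $\tilde\Psi$ is equivalent to (2.1), it has $r$ non-Gaussian shocks and*
$$\tilde\Psi=\Psi\operatorname{diag}(P,U),\tag{3.1}$$
*where $P$ is an $r\times r$ signed permutation and $U$ is all-pass. Conversely, $\Psi\operatorname{diag}(I_r,U)(L)\varepsilon_t$ has the law of $y_t$, as a process, for every all-pass $U$.*

*Proof.* The spectral densities agree, so $V=\Psi^{-1}\tilde\Psi$ is all-pass. The process $V(L)\tilde\varepsilon_t$ has the law of $\varepsilon_t$. Let $\mathcal T$ be the orthogonal operator by which $V(L)$ acts on square summable sequences. For small, finitely supported $\alpha$,
$$\sum_t\psi(\alpha_t)=\sum_s\tilde\psi\big((\mathcal T'\alpha)_s\big).$$
The coefficients of $V$ decay geometrically, so we may differentiate twice term by term. Adding $I=\mathcal T\mathcal T'$ gives
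$$\operatorname{diag}_t K(\alpha_t)=\mathcal T\,\operatorname{diag}_s\tilde K\big((\mathcal T'\alpha)_s\big)\,\mathcal T'.$$

Fix $j\le r$. Let $e$ be the unit sequence at date $0$ and coordinate $j$, and take $\alpha=xe$ with $K_j(x)\ne0$. With $u=\mathcal T'e$, the operator $K_j(x)uu'$ equals the diagonal operator in the middle of the right side. Hence the unit vector $u$ has one non-zero entry, and that entry belongs to a non-Gaussian shock.

Row $j$ of $V$ is therefore $\pm z^n e_i'$ for some non-Gaussian shock $i$. Since $V(0)$ is finite and nonsingular, $n=0$ and different rows give different $i$. By symmetry the two non-Gaussian dimensions agree, and unitarity gives (3.1). The converse holds because an all-pass filter preserves standard Gaussian white noise. ∎

### 3.2 Mirroring a root

Roots are mirrored by Blaschke matrices (Lippi and Reichlin, 1994; see Scherrer and Funovits, 2020, for complex pairs). We need to know which shocks the mirroring involves. Let $E_v\subset\mathbb R^d$ be the span of $\operatorname{Re}v$ and $\operatorname{Im}v$.

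**Lemma 3.2.** *Let $a$ be a root and $0\ne v\in\mathcal V_a$, with $v$ real if $a$ is real. There is an all-pass $V$ with the following properties.*

*(i) $V$ is the identity on $E_v^\perp$.*

*(ii) $\Psi V$ is the transfer function of a model with no more AR roots and no more MA roots.*

*(iii) For an MA root, $\det V$ has simple poles on $\{a,\bar a\}$, simple zeros at their reciprocals, and no other poles or zeros. For an AR root, poles and zeros are interchanged.*

*Proof.* Put
$$\beta_a(z)=\frac{(1-\bar az)(1-a)}{(z-a)(1-\bar a)},\qquad V_{a,v}(z)=I+(\beta_a(z)-1)\frac{vv^*}{\|v\|^2}.$$
If $a$ is real, let $V_0=V_{a,v}$. Otherwise let $V_0=V_{a,v}V_{\bar a,u}$, with $u=V_{a,v}(\bar a)^{-1}\bar v$. Then $V_0$ is unitary on the circle, is the identity on $E_v^\perp$, and satisfies $V_0(1)=I$. Its only poles are simple poles at $a$ and $\bar a$, whose residues have ranges $\mathbb Cv$ and $\mathbb C\bar v$. Its inverse is finite at these points, with $V_0^{-1}(a)v=V_0^{-1}(\bar a)\bar v=0$.

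To see that $V_0$ is real, note that $\bar V_0(z)=\overline{V_0(\bar z)}$ has the same properties. So $X=V_0^{-1}\bar V_0$ and $X^{-1}$ have no pole at $a$ or $\bar a$. Since $X(z)=X^{-1}(1/\bar z)^*$, the matrix $X$ has no pole at their reciprocals either. It is therefore constant and equal to $X(1)=I$.

For an MA root take $V=V_0$. Then $\Theta BV$ is a polynomial whose determinant has the degree of $\det\Theta$.

For an AR root take $V(z)=V_0(1/z)=(V_0(z)')^{-1}$, so that $v'V(a)=0$. Write $\Theta BV=R^{-1}S$ in coprime form. The zeros of $\det R$ are simple and lie in $\{1/a,1/\bar a\}$, and $\Psi V=(R\Phi)^{-1}S$. If $v=B'\Theta(a)'\ell$ with $\ell'\Phi(a)=0$, then $\ell'R(a)^{-1}$ annihilates $[R\Phi,S]$ at $a$. The conjugate statement holds at $\bar a$. Cancelling the common left factor thus leaves no more AR roots than before. The difference between the numbers of MA and AR roots is unchanged, because $\det V(\infty)$ is finite and non-zero.

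In both cases, cancelling any common factor and normalizing at $z=0$ gives a model of the form (2.1). ∎

### 3.3 Number of non-Gaussian shocks required

By the definition of $\mathcal V_a$, no root is hidden if and only if
$$\operatorname{rank}[\Phi(z),\Theta_N(z)]=d\quad\text{and}\quad\operatorname{rank}\Theta_G(z)=d-r\qquad\text{for all }z\in\mathbb C.\tag{3.2}$$

Suppose that (3.2) holds, and consider an equivalent model. After relabelling its shocks and changing signs, we have $P=I_r$ in (3.1). With $R=\tilde\Phi\Phi^{-1}$,
$$R[\Phi,\Theta_N]=[\tilde\Phi,\tilde\Theta_N],\qquad R\,\Theta_GU=\tilde\Theta_G.\tag{3.3}$$
The matrix $[\Phi,\Theta_N]$ has a polynomial right inverse, so $R$ is a polynomial. Take determinants, and recall that $\det U(\infty)$ is finite and non-zero. The numbers of AR and MA roots are both seen to increase by $\deg\det R$.

If this degree is zero, $R^{-1}$ is a polynomial. Since $\Theta_G$ has a polynomial left inverse, (3.3) shows that $U$ is a polynomial too. Being finite at infinity, $U$ is constant.

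Conversely, suppose that a root has a direction $v\ne0$ with $v_N=0$. We can take $v$ real if the root is real. The non-constant matrix $V$ of Lemma 3.2 then has the form $\operatorname{diag}(I_r,U)$. By Lemma 3.1, $\Psi V$ gives an equivalent model, and it has no more roots. We have proved the following.

**Proposition 3.1.** *Under Assumption 2.1, the dynamics are identified if and only if no root is hidden, that is, if and only if (3.2) holds. In that case, every equivalent model that is not a constant rotation of (2.1) has strictly more AR roots and strictly more MA roots.*

The first condition in (3.2) says that the non-Gaussian shocks reach every autoregressive mode. The second says that the Gaussian block has no zero of its own. For a possibly non-causal VAR the second condition is automatic. Such a model is therefore identified up to rotation, among VAR models of all orders, exactly when it is controllable from its non-Gaussian shocks in the sense of the first condition.

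**Corollary 3.1.** *Let $\mu$ be the largest geometric multiplicity of a root. If $r<\mu$, the dynamics are not identified for any $B$. If $r\ge\mu$, they are identified for the impact matrix $BQ$, for Haar-almost every orthogonal $Q$.*

*Proof.* If $r<\dim\mathcal V_a$, the map $v\mapsto v_N$ has a non-trivial kernel on $\mathcal V_a$. Otherwise, let the columns of $X$ be a basis of $\mathcal V_a$. Under $BQ$, the root is hidden if and only if all maximal minors of the first $r$ rows of $Q'X$ vanish. Some permutation matrix makes one of them non-zero, and so does the same matrix with the sign of a column changed. The sum of their squared moduli is thus analytic and not identically zero on either component of the orthogonal group. Its zero set is null. ∎

The value $\mu=d$ occurs only when $\Phi$ or $\Theta$ is the zero matrix at some point, as in the final equations form $\Phi(z)=\phi(z)I_d$. Almost all coefficients give simple roots, and hence $\mu\le1$.

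**Corollary 3.2.** *Let $r\ge1$. For Lebesgue-almost every $(\Phi,\Theta,B)$, the matrices $\Phi$, $\Theta$ and $BB'$ are identified among SVARMA$(p,q)$ models. So are the first $r$ columns of $B$, up to sign and order. The whole of $B$ is identified up to sign and order if and only if $r\ge d-1$.*

*Proof.* For almost all coefficients there are $dp$ simple AR roots, and no model of the same orders has more. By Corollary 3.1, almost surely no root is hidden. Then $U$ in (3.3) is constant. The polynomial $R=\tilde\Phi\Phi^{-1}$ is bounded, because $\Phi$ has a nonsingular coefficient at lag $p$, and so $R=R(0)=I$. Only $P$ and a constant rotation $U$ of the $d-r$ Gaussian shocks remain free. ∎

## 4 Estimating the Root Location

From now on the roots are simple. The letters $c$ and $C$ denote positive constants. They may depend on the spectral density and on the law of $\varepsilon_t$, but not on $T$ or on a rotation $\Psi\mapsto\Psi Q$.

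**Assumption 4.1.**

(i) There are $dp$ AR roots and $dq$ MA roots, with $p+q\ge1$. Together with their reciprocals they form $2d(p+q)$ distinct numbers, called the *candidates*.

(ii) $z^{p-q}\Psi(z)$ has a finite nonsingular limit at infinity.

For a SVARMA$(p,q)$ model, (i) holds for almost all coefficients and implies (ii). We list (ii) because, except in Corollary 4.2, we use only these two properties and not the degrees of $\Phi$ and $\Theta$.

By Lemma 3.2, any set of roots that is closed under conjugation can be replaced by its reciprocals. The result satisfies Assumption 4.1 and has the same spectral density. We call these models the *mirror images* of $\Psi$.

Each mirror image is determined by its roots up to rotation. Indeed, if two have the same roots, the poles of
$$\Psi(z)^{-1}\tilde\Psi(z)=\Psi(1/z)'\big(\tilde\Psi(1/z)'\big)^{-1}$$
lie both among the roots and among their reciprocals. There are no such points, so this all-pass matrix is constant.

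### 4.1 A statistic for each root

The function $f(z)=\Psi(z)\Psi(1/z)'$ is known from second moments. The AR candidates are the poles of $\det f$, and the MA candidates are its zeros. Hence the scalar polynomial
$$\pi(z)=\prod_{a\text{ an AR root}}(1-z/a)(1-az)$$
is also known from second moments. The filtered series
$$w_t=\pi(L)y_t=A(L)\varepsilon_t,\qquad A(z)=\pi(z)\Psi(z)=\sum_{j=0}^mA_jz^j,$$
is a moving average of order $m=2dp+q-p$, wherever the roots lie. Both $A_0=B$ and $A_m$ are nonsingular.

Let $F(z)=A(z)A(1/z)'$ be the autocovariance generating function of $w_t$. Put $M_z=I_d$ for an AR candidate $z$. For an MA candidate, let $M_z$ be the adjugate of $F(z)$.

Fix a root $a$ with unit direction $v$. Label its two candidates by $(z_0,z_1)=(a,1/a)$ for an MA root and $(z_0,z_1)=(1/a,a)$ for an AR root. Then, for some vector $g\ne0$,
$$M_{z_0}A(z_0)=0,\qquad M_{z_1}A(z_1)=gv',\qquad A(z_0)v=0.\tag{4.1}$$
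For an AR root, this holds because $A(1/a)=0$ and $A(a)$ is a non-zero multiple of $\operatorname{adj}\Phi(a)\,\Theta(a)B$. For an MA root, $A(1/a)$ is nonsingular and $A(a)$ has kernel $\mathbb Cv$. At both candidates $M_z$ has rank one and $M_zA(z)A(1/z)'=0$, which gives (4.1).

Now define
$$W_t=(w_t',\dots,w_{t+m}')',\qquad \zeta_t(z)=M_z\sum_{j=-m}^{2m}z^jw_{t+j},$$
$$D(z)=\Big(\int\big\|\mathbb E[\zeta_0(z)e^{i\tau'W_0}]\big\|^2\,\nu(d\tau)\Big)^{1/2},$$
where $\nu$ is the standard Gaussian measure. This is an integrated conditional moment in the sense of Bierens (1982). It depends only on the law of $y_t$.

The vector $W_0$ depends only on the shocks $\varepsilon_s$ with $|s|\le m$. Each of these enters $\zeta_0(z)$ with coefficient $z^sM_zA(z)$. Therefore
$$\mathbb E[\zeta_0(z)e^{i\tau'W_0}]=M_zA(z)\sum_{|s|\le m}z^s\,\mathbb E[\varepsilon_se^{i\tau'W_0}],\tag{4.2}$$
and (4.1) gives $D(z_0)=0$.

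To evaluate $D(z_1)$, split $\tau$ into blocks $\tau_0,\dots,\tau_m$, and set $\tau_t=0$ for other $t$. Then $\tau'W_0=\sum_sx_s'\varepsilon_s$ with $x_s=\sum_jA_j'\tau_{s+j}$. By (4.1),
$$\sum_sz_1^sv'x_s=\sum_tz_1^t\,(A(z_0)v)'\tau_t=0.$$
Writing $\phi_W(\tau)=\mathbb Ee^{i\tau'W_0}$, we can thus express (4.2) at $z_1$ as
$$g\sum_sz_1^s\,v'\big(\mathbb E[\varepsilon_se^{i\tau'W_0}]-ix_s\phi_W(\tau)\big).\tag{4.3}$$
The Gaussian coordinates of the term in parentheses vanish for every $\tau$. So $D(z_1)=0$ if $v_N=0$.

On a small ball around zero, (4.3) equals $-ig\,\phi_W(\tau)\Lambda(\tau)$, where
$$\Lambda(\tau)=\sum_sz_1^s\,v'\big(\nabla\psi(x_s)+x_s\big),\qquad \frac{\partial\Lambda}{\partial\tau_m}=\sum_{j=0}^mz_1^{m-j}A_jK(x_{m-j})v.$$
The map $\tau\mapsto(x_0,\dots,x_m)$ is block triangular with diagonal blocks $B'$, so it is a bijection. Choose $x_0=\dots=x_{m-1}=0$. The derivative then equals $z_1^mBK(x_m)v$. If $v_N\ne0$, this is non-zero for some arbitrarily small $x_m$, so $\Lambda$ does not vanish identically on the ball.

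Finally, $\Lambda$ is linear in $v_N$ and does not involve the other coordinates of $v$. Under a rotation, $A$ becomes $AQ$ and $v$ becomes $Q'v$, while $g$ and the ball are unchanged. Regard the integral of $|\phi_W\Lambda|^2$ over the ball as a function of $Q$ and of a free unit vector $v_N\in\mathbb C^r$. It is continuous and positive on a compact set, hence bounded away from zero. This proves the next result.

**Proposition 4.1.** *Under Assumptions 2.1 and 4.1, every root $a$ satisfies*
$$D(z_0)=0,\qquad D(z_1)\ge c\,\rho_a,$$
*and $D(z_1)=0$ if $\rho_a=0$.*

Thus an exposed MA root is the member of its pair at which $D$ vanishes, and an exposed AR root is the member at which it does not. Neither statement depends on the other roots, which may even be hidden.

**Corollary 4.1.** *Under the same assumptions, let $h$ be the number of hidden roots, counting a conjugate pair once. Up to rotation, exactly $2^h$ transfer functions belong to equivalent models with no more AR and MA roots.*

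*Proof.* Counting the poles and zeros of $\det f$ shows that such a model takes one root from each pair, so it is a mirror image. Since $D$ is common to all these models, they have the same exposed roots and the same hidden pairs. The hidden roots can be mirrored one after another without changing the law, as in Proposition 3.1. ∎

### 4.2 Estimation procedure

Let $\Gamma_j=\mathbb Ey_jy_0'$, and let $a_1,\dots,a_{dp}$ be the AR candidates outside the unit circle. Partial fractions of $f$ give $\Gamma_j=\sum_lR_la_l^{-j}$ for $j>q$, with every $R_l\ne0$. By the Vandermonde determinant, $\varphi(z)=\prod_l(1-z/a_l)$ is the only scalar polynomial of degree at most $dp$ with $\varphi_0=1$ that solves
$$\sum_{n=0}^{dp}\varphi_n\Gamma_{j-n}=0,\qquad q+dp<j\le q+2dp.\tag{4.4}$$
From it we obtain
$$\pi(z)=\frac{z^{dp}\varphi(z)\varphi(1/z)}{\varphi_{dp}},\qquad F(z)=\sum_{|j|\le m}z^j\sum_{n,l}\pi_n\pi_l\Gamma_{j-n+l}.\tag{4.5}$$

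**Algorithm 1 (Root location).**

1. Compute $\hat\Gamma_j=(T-j)^{-1}\sum_ty_{t+j}y_t'$ for $0\le j\le m+2dp$, and set $\hat\Gamma_{-j}=\hat\Gamma_j'$. Solve the sample version of (4.4) by least squares, and form $\hat\pi$ and $\hat F$ from (4.5).
2. Take the zeros of $\hat\pi$ as AR candidates. Take as MA candidates the $2dq$ zeros of $\det\hat F$ farthest from them (all of its zeros if $p=0$).
3. For each candidate $\hat z$, form $\hat W_t$ and $\hat\zeta_t$ at the $T_0$ dates where both are available, and compute
$$\hat D(\hat z)^2=T_0^{-2}\sum_{s,t}\hat\zeta_s^*\hat\zeta_t\exp\big(-\|\hat W_s-\hat W_t\|^2/2\big).$$
4. From each reciprocal MA pair, return the member with the smaller $\hat D$. From each reciprocal AR pair, return the member with the larger $\hat D$.

The output is arbitrary if a step is undefined. Fix $\eta>0$ smaller than half the distance between any two candidates. A root is *located* if the algorithm returns a root of the same kind within $\eta$ of it.

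**Proposition 4.2.** *Under Assumptions 2.1 and 4.1, every root with $\rho_a>0$ is located with probability tending to one. If also $\mathbb E\|\varepsilon_t\|^{2b}<\infty$ for some $b\ge2$, then*
$$\Pr(a\text{ is not located})\le C\,(T\rho_a^2)^{-b/2}.\tag{4.6}$$

*Proof.* Let $e_T=\max_j\|\hat\Gamma_j-\Gamma_j\|$. The linear system (4.4) has full column rank. The polynomial $z^{md}\det F(z)$ has degree $2md$, and its zeros are the AR candidates and the simple MA candidates. So there is $c_0>0$ such that, on the event $e_T\le c_0$, the algorithm is well defined and $\hat\pi$, $\hat z$ and $\hat M_{\hat z}$ are within $Ce_T$ of their targets. We take $c_0$ small enough that $|\hat z-z|<\eta$.

The statistic $\hat D$ is the $L^2(\nu)$ norm of $T_0^{-1}\sum_t\hat\zeta_te^{i\tau'\hat W_t}$. Let $Y_t$ be the sum of $\|y_s\|$ over the fixed window of dates used at time $t$. On the same event,
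$$\big\|\hat\zeta_te^{i\tau'\hat W_t}-\zeta_te^{i\tau'W_t}\big\|\le Ce_T(1+\|\tau\|)(1+Y_t^2).$$
The average of $Y_t^2$ is at most $C\operatorname{tr}\hat\Gamma_0$, which is bounded there. Hence $|\hat D(\hat z)-D(z)|\le Ce_T+\Delta_T$, where
$$\Delta_T=\Big\|T_0^{-1}\sum_t\big(\zeta_te^{i\tau'W_t}-\mathbb E\zeta_0e^{i\tau'W_0}\big)\Big\|_{L^2(\nu)}.$$

The summands are $4m$-dependent, with moments bounded uniformly in $\tau$. Split them into $4m+1$ independent-term subsequences, apply Burkholder's inequality for each $\tau$, and then apply Jensen's inequality in $\tau$. This gives $\mathbb E\Delta_T^b\le CT^{-b/2}$. For $b=2$ it needs only finite variances. Since $e_T\to0$ by the ergodic theorem, Proposition 4.1 yields the first claim.

For the second claim, fix $n$ and $l$. The centred products $\varepsilon_{t-n}\varepsilon_{t-l}'$ are martingale differences in $t$, bounded in $L^b$. Their averages have $L^b$ norm at most $CT^{-1/2}$, uniformly in $n$ and $l$. The coefficients of $\Psi$ are summable, so Minkowski's inequality gives $\mathbb Ee_T^b\le CT^{-b/2}$.

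By Proposition 4.1, an error requires $e_T>c_0$, or $Ce_T+\Delta_T\ge c\rho_a/2$ at one of the two candidates. Markov's inequality and $\rho_a\le1$ give (4.6). ∎

Once the roots are located, the coefficients follow from linear equations.

**Corollary 4.2.** *Consider a SVARMA$(p,q)$ model satisfying Assumptions 2.1 and 4.1, with finite fourth moments and no hidden root. Then $\Phi$, $\Theta$ and $BB'$ have closed-form $\sqrt T$-consistent estimators.*

*Proof.* At an AR root $a$, the matrix $A(1/z)$ vanishes and has a nonsingular derivative. The columns of the derivative $\dot F(a)$ therefore span $\ker\Phi(a)$. Together with (4.1), this gives
$$\Phi(a)\dot F(a)=0\ \text{ at AR roots},\qquad M_a\Phi(a)^{-1}\Theta(a)=0\ \text{ at MA roots}.$$
The first system is linear in $\Phi$. Given $\Phi$, the second is linear in $\Theta$. If $H$ is the difference of two solutions, then $H\Phi^{-1}$, respectively $\Theta^{-1}H$, has no poles, is bounded, and vanishes at zero. So the solutions are unique. Also, $BB'=Xf(1)X'$ with $X=\Theta(1)^{-1}\Phi(1)$ and $f(1)=F(1)/\pi(1)^2$.

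When all roots are located, the least squares versions of these formulas are smooth functions of the $\hat\Gamma_j$. Proposition 4.2 and the bound on $e_T$, both with $b=2$, finish the proof. ∎

### 4.3 The optimal rate

Bound (4.6) deteriorates near rotations that hide a root. To measure how much this matters, we average over rotations with the Haar measure, the usual prior in structural VAR analysis (Rubio-Ramírez et al., 2010).

Fix a model satisfying Assumption 4.1, with mirror images $\Psi_1,\dots,\Psi_J$. Draw $S$ uniformly from $\{1,\dots,J\}$, draw $Q$ independently from the Haar measure, and observe
$$y_t=\Psi_S(L)Q\varepsilon_t,\qquad t=1,\dots,T.$$
Let $\mathcal R_T$ be the smallest probability of guessing $S$ wrongly, over all rules. These rules may use the spectral density and the law of the shocks. Let $\hat{\mathcal R}_T$ be the probability that Algorithm 1 fails to locate some root. Since locating all roots reveals $S$, we have $\mathcal R_T\le\hat{\mathcal R}_T$.

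Let $k\in\{1,2\}$ be the smallest value of $\dim E_v$ over the directions of all roots of all mirror images. We have $k=1$ whenever there is a real root, and so whenever $dp$ or $dq$ is odd.

**Assumption 4.2.** Each shock has a density with finite Fisher information $\mathcal I_j$ for location. Moreover, $\mathbb E\|\varepsilon_t\|^{2b}<\infty$ for some $b\ge2$ with $b>kr$.

The lower bound rests on a lemma about rotations. Write $P_{s,Q}$ for the law of the sample given $S=s$ and $Q$, and $\mathrm{TV}$ for total variation distance.

**Lemma 4.1.** *Under Assumptions 2.1, 4.1 and 4.2, there is a function $\omega$, not depending on $T$, with $\omega(x)\to0$ as $x\to0$ and*
$$\mathrm{TV}(P_{s,Q},P_{s,Q_0})\le C\sqrt T\,\|Q-Q_0\|+\omega(\|Q-Q_0\|).$$

*Proof.* Let $\sigma$ be the square root of the density of $\varepsilon_t$. For a skew-symmetric $\Omega$, integrate the derivative along the rotations $e^{u\Omega}$, $0\le u\le1$. Independence and unit variances give
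$$\|\sigma\circ e^{\Omega}-\sigma\|_2\le\|\nabla\sigma(x)'\Omega x\|_2\le\tfrac12\sum_{j\ne l}|\Omega_{jl}|\,\mathcal I_j^{1/2}.$$
So the Hellinger distance between $Q\varepsilon_t$ and $Q_0\varepsilon_t$ is at most $C\|Q-Q_0\|$. Squared Hellinger distances are subadditive over independent dates. The block $(Q\varepsilon_t)_{-q<t\le T}$ therefore contributes at most $C\sqrt T\|Q-Q_0\|$ to the total variation.

It remains to treat the shocks outside this block. By partial fractions, the coefficient of $z^j$ in $\Psi_s$ is a linear combination of the powers $a^{-j}$ of the AR roots. The roots with $|a|>1$ appear for $j>q$, and those with $|a|<1$ appear for $j<0$. Hence the sample is a function, not depending on $Q$, of the block and of two further vectors, one for the earlier shocks and one for the later shocks. The three are independent. Each of the two vectors has the law of a sum
$$Z_Q=\sum_{j\ge0}C_jQ\varepsilon_j,$$
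where the real matrices $C_j$ are summable and do not depend on $T$.

The ranges of finitely many $C_j$ span the same space as all of them. The corresponding partial sum has a density on that space, and this density is $L^1$-continuous in $Q$ by the first paragraph. The remainder is independent of the partial sum and continuous in probability in $Q$. Translation is continuous in $L^1$, so the law of $Z_Q$ is continuous in total variation. Compactness of the orthogonal group makes the continuity uniform, which provides $\omega$. ∎

**Proposition 4.3.** *Let Assumptions 2.1, 4.1 and 4.2 hold, with $r\ge1$.*

*(i) If $r\le d-k$, then for all large $T$,*
$$c\,T^{-kr/2}\le\mathcal R_T\le\hat{\mathcal R}_T\le C\,T^{-kr/2}.$$

*(ii) If $r>d-k$, then $\hat{\mathcal R}_T\le C\,T^{-b/2}$.*

*Proof.* Fix a root $a$ of a mirror image, with direction $v$. Let the $k_a$ columns of $X$ be an orthonormal basis of $E_v$. Let $H(Q)$ be the top $r\times k_a$ block of $Q'X$. The exposure $\rho_a(Q)$ lies between two constant multiples of $\|H(Q)\|$.

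The set $\mathcal Z=\{Q:H(Q)=0\}$ is non-empty exactly when $k_a\le d-r$. If it is empty, $\rho_a(Q)$ is bounded away from zero. Otherwise $H$ is a submersion at every point of $\mathcal Z$. Indeed, a rotation in the plane of the $j$-th axis, $j\le r$, and the $l$-th column of $Q'X$ changes only the entry $(j,l)$ of $H$ to first order. So $\mathcal Z$ is a compact submanifold of codimension $k_ar$, and as $x\to0$,
$$\rho_a(Q)\asymp\operatorname{dist}(Q,\mathcal Z),\qquad \Pr\big(\operatorname{dist}(Q,\mathcal Z)\le x\big)\asymp x^{k_ar}.\tag{4.7}$$

*Upper bounds.* In case (ii) every $\mathcal Z$ is empty, and (4.6) gives the claim. In case (i), since $k_a\ge k$, every root satisfies $\Pr(\rho_a(Q)\le x)\le Cx^{kr}$ for all $x>0$. Splitting the range of $\sqrt T\rho_a$ dyadically,
$$\mathbb E\min\{1,(T\rho_a^2)^{-b/2}\}\le CT^{-kr/2}\Big(1+\sum_{j\ge0}2^{-j(b-kr)}\Big).$$
The series converges because $b>kr$. Apply (4.6) and sum over the finitely many roots and images.

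*Lower bound.* Choose an image, say $\Psi_1$, that has a root with $k_a=k$. Let $V$ be the matrix of Lemma 3.2 for that root. By invariance of the Haar measure, we may take $\Psi_2=\Psi_1V$.

For $Q_0\in\mathcal Z$, the matrix $Q_0'VQ_0$ has the form $\operatorname{diag}(I_r,U)$. Lemma 3.1 then gives $P_{1,Q_0}=P_{2,Q_0}$. Apply Lemma 4.1 to both images, with $Q_0$ the point of $\mathcal Z$ nearest to $Q$. For a small $c_1>0$ and all large $T$,
$$\mathrm{TV}(P_{1,Q},P_{2,Q})\le\tfrac12\qquad\text{whenever }\operatorname{dist}(Q,\mathcal Z)\le c_1T^{-1/2}.$$
For every such $Q$, the error probabilities of any rule under $S=1$ and $S=2$ add up to at least $1/2$. Hence
$$\mathcal R_T\ge\frac1{2J}\Pr\big(\operatorname{dist}(Q,\mathcal Z)\le c_1T^{-1/2}\big),$$
and (4.7) completes the proof. ∎

With a real root, the first non-Gaussian shock makes the error vanish, at the rate $T^{-1/2}$. Each further one multiplies its order by $T^{-1/2}$, until the last one removes the polynomial barrier. If $r=d$ and all moments are finite, the error decays faster than every power of $T$. Algorithm 1 attains these orders without knowing $r$, the spectral density or the law of the shocks.

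The proof also shows that $T\rho_a^2$ is the right measure of information about a single root. Along rotations with $T\rho_a^2\to\infty$, Algorithm 1 locates the root. Along rotations with $T\rho_a^2\to0$, the total variation distance between the model and its mirror image at $a$ tends to zero.

## 5 An Example and Empirical Implications

### 5.1 A bivariate example

Let the first shock be non-Gaussian and the second Gaussian, and consider
$$y_t=\begin{pmatrix}\alpha&0\\0&\gamma\end{pmatrix}y_{t-1}+\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}\varepsilon_t,$$
with $|\alpha|,|\gamma|\notin\{0,1\}$, $\alpha\ne\gamma$ and $\alpha\gamma\ne1$. The roots $1/\alpha$ and $1/\gamma$ have exposures $|\cos\theta|$ and $|\sin\theta|$.

At $\theta=0$ the second variable is an autonomous Gaussian AR(1), and $\gamma$ cannot be told from $1/\gamma$. Whenever $\sin\theta\cos\theta\ne0$, the whole model is identified, whether it is causal, non-causal or mixed. Under Assumption 4.2, the second root can be located near $\theta=0$ when $T\theta^2\to\infty$, and not when $T\theta^2\to0$. The difficult angles thus have measure of order $T^{-1/2}$, which is the rate in Proposition 4.3.

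If instead $\alpha=\gamma$, then $\mu=2$, and no angle gives identification.

### 5.2 Implications for the estimated dimension

Cabello (2022) applies his third-order test to the Blanchard–Quah and Blanchard–Perotti data. At frequency zero and the 10% level, it finds one skewed shock out of two in the first system and two out of three in the second. Under the existing thresholds, that evidence identifies the models only if fundamentalness is imposed.

Taken at face value, it gives $r\ge d-1$ in both systems. By Proposition 3.1, both are then fully identified without fundamentalness, provided no root is hidden. More generally, rejecting joint Gaussianity, which is the first step of his sequential procedure, already supplies the non-Gaussianity needed to locate the roots of almost every model.

The proviso matters when economic restrictions are exact. A block of variables that receives only Gaussian shocks, directly and indirectly, has hidden roots.

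## 6 Conclusion and Final Remarks

With given lag orders, the non-Gaussian dimension needed to locate the roots of a SVARMA model is the largest geometric multiplicity of a root, and this is generically one. Allowing for non-fundamentalness therefore leaves Comon's threshold $d-1$ for full identification unchanged for almost every model. Beyond the first shock, the non-Gaussian dimension determines the optimal rate at which the roots can be located, and a closed-form procedure attains that rate.

The estimation results assume known orders and simple roots. Their constants are not uniform as roots approach one another or the unit circle, or as a shock approaches Gaussianity. We have not studied the finite-sample performance of Algorithm 1 by simulation, and the exact constant in Proposition 4.3 remains open.
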